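# Confounded Equilibrium Systems That No Graph-Preserving Hidden Cause Can Explain

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the structural equilibrium models of Teh, Sadeghi and Soo (2026), a chain component may be confounded with other variables, yet interventions inside it act by conditioning. We ask whether this confounding can come from a hidden common cause that may alter every potential of the component but adds no undirected edge. For binary variables we construct *rigid* equilibrium laws: if the intervention rule holds on average, then the hidden cause has no effect on the component at all. Every connected non-complete graph carries a rigid hard-core law, and no complete graph does. An Ising law on a connected graph is rigid once a single node, lying on no cycle of length three or four, has large enough degree. The threshold depends only on bounds for the fields and couplings. Consequently, confounding of size $\gamma$ at a rigid component keeps the model at distance at least $c\gamma^2$, over observation and interventions, from every such hidden-cause model. Here $c>0$ depends on the equilibrium laws, and the exponent is optimal.

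## 1. Introduction

A bidirected edge in a causal graph usually stands for an unobserved common cause. For directed acyclic graphs it is harmless to speak of dependent errors instead, since the errors can themselves be drawn as a hidden parent.

For systems in equilibrium the two descriptions need not agree. Lauritzen and Richardson (2002) generate each chain component by a Gibbs sampler, so that holding some of its nodes fixed amounts to conditioning on them. Teh, Sadeghi and Soo (2026) keep this rule and let the errors of different components be dependent. They represent the resulting models by anterial graphs. In their Example 1 they replace each bidirected edge by a hidden parent, and find that the new graph loses a separation of the original one.

That example leaves open whether the *distributions* have a hidden-cause explanation. A suitably tuned hidden variable could satisfy more independencies than its graph implies. Such tuning is possible for Gaussian components, for complete components and for sufficiently weak interactions (Proposition 4). If it were always possible, structural equilibrium models would be a special case of chain graphs with hidden variables.

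We show that it is not always possible. Our hidden variable has an arbitrary state space and an arbitrary distribution. The one structural restriction is that, given its value, the component is a Markov random field on the same undirected graph. For binary components we prove the following.

- For Ising and hard-core laws, a hidden cause that preserves the intervention rule acts on every node of the component or on none (Theorem 1).
- For some explicit laws it must act on none. These include hard-core laws on every connected non-complete graph (Theorem 2), and Ising laws with bounded parameters and one node of large degree on no short cycle (Theorem 3).
- Any confounding at such a component separates the model from all hidden-cause models, by an amount at least quadratic in the confounding (Theorem 6).

Earlier work on margins of chain graphs describes the independencies that a graph implies (Shpitser, 2015; Sadeghi, 2016). The identification theory of Sherman and Shpitser (2018) excludes hidden parents of non-trivial chain components by assumption. Our results concern precisely these hidden parents, and they need no faithfulness or genericity assumption.

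A mixture of Markov random fields, observed under all interventions, is also a mixed logit model whose menus are subcubes. Chang, Narita and Saito (2022) determine when mixed logit models approximate all random utility models. We ask instead when a logit model has no mixture representation other than the trivial one. A single logistic regression always has others (Wang and Louis, 2003), so the proofs must combine different interventions. Our strategy is borrowed from work on the monogamy of Bell correlations, in which extremal observable statistics rule out informative hidden variables (Barrett, Kent and Pironio, 2006; Colbeck and Renner, 2011). To our knowledge, rigidity of classical Gibbs equilibria has not been shown before.

Section 2 fixes notation. Section 3 defines hidden causes and rigidity, Section 4 gives the rigid laws, and Section 5 derives the lower bound. The proofs are collected in the Appendix.

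## 2. Background

### 2.1. Markov Random Fields

Let $H$ be a connected undirected graph on a finite set $\tau$. Variables take values in $\{0,1\}$ unless stated otherwise, and $\|\cdot\|$ denotes total variation distance. A law on $\{0,1\}^\tau$ *factorises* over $H$ if it is a product of non-negative functions, each depending on the variables in one complete subset of $H$.

An *Ising law* on $H$ has the form
$$J(x)\propto\exp\Big(\sum_i h_is_i+\sum_{i-j}\beta_{ij}s_is_j\Big),\qquad s_i=2x_i-1,$$
with $\beta_{ij}\neq0$ on every edge. A *hard-core law* with fugacities $\lambda_i>0$ is supported on the configurations with no two adjacent ones, where $J(x)\propto\prod_i\lambda_i^{x_i}$. Both factorise over $H$.

A *pinning* for $J$ is an assignment $a=a_C$ to a possibly empty set $C\subseteq\tau$, with $J(a)>0$. For both families, the Gibbs sampler with $a$ held fixed has the unique equilibrium $J(\cdot\mid a)$.

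### 2.2. Structural Equilibrium Models and Interventions

We recall what we need from Teh et al. (2026). The nodes $V$ are partitioned into ordered chain components, with assignments
$$X_\tau=f_\tau(X_{\mathrm{pa}(\tau)},\epsilon_\tau).$$
The law of $f_\tau(x_{\mathrm{pa}(\tau)},\epsilon_\tau)$ is written $J^\tau(\cdot\mid x_{\mathrm{pa}(\tau)})$. It determines the undirected edges within $\tau$ and the directed edges into $\tau$.

If two components have dependent errors, all pairs of nodes between them are joined by bidirected edges, so that the graph is *chain-connected*. The graph is assumed to be *anterial* (Lauritzen and Sadeghi, 2018): it has no semi-directed cycle, and no semi-directed path joins the ends of a bidirected edge.

An intervention $\mathrm{do}(a_C)$ keeps the joint law of the errors and replaces $f_\tau$ by a function satisfying
$$f_\tau^{\mathrm{do}(C)}(x_{\mathrm{pa}(\tau)},\epsilon_\tau)\sim J^\tau(\cdot\mid a_{\tau\cap C};x_{\mathrm{pa}(\tau)}).\tag{1}$$
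Many functions satisfy (1). Our lower bound holds whichever are chosen.

## 3. Hidden Causes of a Chain Component

Fix a component $\tau$ with undirected graph $H$. Fix also the values of its observed parents, and write $J$ for its equilibrium law.

Suppose that the component has a further, unobserved parent $U$, which stays constant while the sampler runs. Given $U$, the equilibrium is some law $Q_U$. Holding $a$ fixed does not change the law of $U$, so the experimenter sees $\mathbb E\,Q_U(\cdot\mid a)$. Rule (1) predicts $J(\cdot\mid a)$.

**Definition 1 (Hidden cause).** Let $\mathcal Q(J)$ be the set of laws that factorise over $H$ and are positive wherever $J$ is. A *hidden cause* for $J$ is a random element $Q$ of $\mathcal Q(J)$. Its *bias* and *heterogeneity* are
$$\mathrm{bias}(Q)=\max_a\|\mathbb E\,Q(\cdot\mid a)-J(\cdot\mid a)\|,\qquad \mathrm{het}(Q)=\mathbb E\,\|Q-J\|^2,$$
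where $a$ ranges over all pinnings for $J$. It is *unbiased* if its bias is zero. Its heterogeneity at a node $v$ is
$$\mathrm{het}_v(Q)=\mathbb E\max_a\big(Q(x_v=1\mid a)-J(x_v=1\mid a)\big)^2,$$
where now $a$ ranges over the pinnings of $\tau\setminus v$.

Thus $\mathrm{het}_v$ measures how much the hidden cause changes the update rule at $v$. The hidden cause may change interactions as well as fields, without any bound, and it may create higher-order interactions on complete sets.

**Definition 2 (Rigidity).** The law $J$ is *rigid* if there is a constant $K$ such that $\mathrm{het}(Q)\le K\,\mathrm{bias}(Q)$ for every hidden cause $Q$.

If $J$ is rigid, every unbiased hidden cause equals $J$ almost surely. Our first result reduces rigidity to a statement about one node.

**Theorem 1 (All nodes or none).** *Let $J$ be an Ising or hard-core law on a connected graph. There is a constant $K$, depending on $J$, such that every node $v$ and every hidden cause $Q$ satisfy*
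$$\mathrm{het}(Q)\le K\big(\mathrm{bias}(Q)+\mathrm{het}_v(Q)\big).$$

**Remark 1.** In Teh et al. (2026), chain-connectedness results from giving each component a single error. Theorem 1 shows that rule (1) forces an analogous property on hidden parents. If the hidden parents together miss even one node, and (1) holds, then they affect no node. ◇

## 4. Rigid Equilibria

### 4.1. Hard-core laws

**Theorem 2 (Rigidity from one induced path).** *A hard-core law on a connected graph $H$ is rigid if either of the following holds.*

1. *$H$ has an induced path $1-2-3$ with $\lambda_2\ge3\big(1+\max(\lambda_1,\lambda_3)\big)$.*
2. *$H$ has an induced path on four nodes that share a fugacity $\lambda\ge16$.*

No condition is placed on the rest of the graph or on the other fugacities. The proof constructs an affine combination of interventional probabilities that is minimised, among hard-core laws on a three-node path, only at the given law.

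### 4.2. Ising laws

Rigidity requires neither zero probabilities nor strong interactions.

**Theorem 3 (Rigidity from one node of large degree).** *For all $0<\beta_-\le\beta_+$ there is an integer $m_0$ with the following property. Let $J$ be an Ising law on a connected graph, with $|h_i|\le\beta_+$ and $\beta_-\le|\beta_{ij}|\le\beta_+$. If some node has degree at least $m_0$ and lies on no cycle of length three or four, then $J$ is rigid.*

The threshold does not depend on the size of the graph. On a tree with a node of large enough degree, the rigid laws therefore contain a non-empty open subset of the positive graphical model.

The idea is that an odds ratio is symmetric in its two variables. Under rule (1), this symmetry bounds the variation of the log-odds at the central node by a constant multiple of the variation at one typical neighbour. On the other hand, the log-odds at the central node accumulates variation from many neighbours. With enough neighbours, the two statements are compatible only if there is no variation.

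**Remark 2.** Rigidity also has a positive reading. Suppose that each unit in a population is a Gibbs equilibrium on $H$, with its own unknown law in $\mathcal Q(J)$. If population-level experiments return the conditionals of a rigid law $J$, then almost every unit has the law $J$. Average effects then identify the interventional distributions of individual units. ◇

### 4.3. Equilibria that are not rigid

**Proposition 4 (Unbiased hidden causes).** *Let $\eta>0$.*

1. *If $H$ is complete, every law $J$ has an unbiased hidden cause with $\mathbb E\max_xQ(x)\ge1-\eta$.*
2. *For any $H$, the same holds for every law that factorises over $H$ and is close enough to uniform, depending on $H$ and $\eta$.*
3. *Let $J=N(\mu,\Sigma)$ be a non-degenerate Gaussian law, and let $0<\alpha<1$. If $U\sim N(0,(1-\alpha)\Sigma)$, then $Q=N(\mu+U,\alpha\Sigma)$ has the same concentration graph as $J$, and $\mathbb E\,Q(\cdot\mid a)=J(\cdot\mid a)$ for all $a$.*

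In each case the hidden cause can come close to determining the state of the component while leaving rule (1) intact. Item 1 is a standard property of the Dirichlet distribution. Item 3 is a variant of Gaussian sampling by local perturbations (Papandreou and Yuille, 2010). Item 2 shows that the threshold $m_0$ must diverge as $\beta_+\to0$.

**Corollary 5 (Which graphs carry rigid laws).** *A connected graph carries a rigid hard-core law if and only if it is not complete. If it is not complete, then for every $\eta>0$ it also carries an Ising law whose unbiased hidden causes all have heterogeneity at most $\eta$.*

## 5. Confounding without a Common Cause

Consider a structural equilibrium model with binary variables, an anterial graph and observational law $P$. Fix a component $\tau$. Let $W$ be the set of nodes outside $\tau$ that cannot be reached from $\tau$ by a semi-directed path. It contains $\mathrm{pa}(\tau)$ and every node joined to $\tau$ by a bidirected edge. We measure the confounding at $\tau$ by
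$$\mathrm{conf}(\tau)=\|P_{W\cup\tau}-P_W\otimes J^\tau\|,$$
where $(P_W\otimes J^\tau)(x)=P_W(x_W)J^\tau(x_\tau\mid x_{\mathrm{pa}(\tau)})$. This vanishes when $\epsilon_\tau$ is independent of the other errors.

**Definition 3 (Hidden-cause model).** A *hidden-cause model* consists of a random variable $U$ and, for each value $u$, a kernel $Q_u^{\tau'}(\cdot\mid x_{\mathrm{pa}(\tau')})$ for each component $\tau'$. For the fixed component we require $Q_u^\tau(\cdot\mid x_{\mathrm{pa}(\tau)})\in\mathcal Q\big(J^\tau(\cdot\mid x_{\mathrm{pa}(\tau)})\big)$. Given $U$, the joint law is the product of the kernels, and interventions act by conditioning each kernel. The results are then averaged over $U$.

The *discrepancy* of this model from the structural equilibrium model is the largest total variation distance between the two, taken over the observational law and the laws of $X_\tau$ under the interventions $\mathrm{do}(x_{\mathrm{pa}(\tau)},a)$, where $a$ is a pinning in $\tau$.

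**Theorem 6 (Lower bound for hidden-cause models).** *Suppose that $J^\tau(\cdot\mid x_{\mathrm{pa}(\tau)})$ is rigid for every $x_{\mathrm{pa}(\tau)}$. There is $c>0$, depending only on $J^\tau$, such that every hidden-cause model has discrepancy at least*
$$c\cdot\mathrm{conf}(\tau)^2.$$
*The exponent is optimal: for every Ising or hard-core law $J$, there are models with $J^\tau=J$ and arbitrarily small $\mathrm{conf}(\tau)>0$ that admit a hidden-cause model of discrepancy $O(\mathrm{conf}(\tau)^2)$.*

**Example 1.** Take the path $1-2-3$, and join each of its nodes to a node $4$ by a bidirected edge. Let $X_{\{1,2,3\}}=\epsilon_{\{1,2,3\}}$ have the hard-core law with fugacities $(1,6,1)$. Thus $010$ has probability $0.6$, and each of $000$, $100$, $001$ and $101$ has probability $0.1$. Let $X_4=\epsilon_4$, where $\epsilon_4$ is not independent of $\epsilon_{\{1,2,3\}}$.

By Theorems 2 and 6, this four-node model is not a hidden-cause model, nor a limit of such models. Theorem 3 gives strictly positive examples, with the path replaced by a large star.

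## 6. Conclusion and Future Work

The obstruction in Example 1 of Teh et al. (2026) cannot in general be removed by a better choice of hidden parents or by tuning their parameters. At a rigid component, a hidden parent that preserves the undirected graph either does nothing or violates the intervention rule. Dependent errors and persistent hidden causes are therefore different forms of confounding in equilibrium. Our results do not affect the reading of a bidirected edge as dependence between the random draws that drive two samplers.

Two questions remain. Our rigid laws on small graphs have zeros, and for positive laws on those graphs Corollary 5 is only approximate. We do not know whether the three-node path carries a strictly positive rigid law. We also have not determined how fast $m_0$ must grow as the couplings weaken.

## A. Appendix and Proofs

Write $\sigma(t)=1/(1+e^{-t})$, with inverse $\operatorname{logit}$, and let $\langle u\rangle=\min(1,|u|)$. For vectors, $|\cdot|$ is the Euclidean norm. The letter $K$ denotes a constant that may depend on $J$, but not on $Q$, and may change between occurrences.

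A *test* is a function of $Q$ that is an affine combination of the probabilities $Q(x\mid a)$ and vanishes at $Q=J$. Every test $f$ satisfies
$$|\mathbb E f(Q)|\le K\,\mathrm{bias}(Q).\tag{2}$$
We also use the elementary bound
$$\|Q(\cdot\mid a)-J(\cdot\mid a)\|\le2\|Q-J\|/J(a).\tag{3}$$

### A.1. Proof of Theorem 1

The first lemma is a quantitative form of the attenuation of odds ratios by a random intercept (Neuhaus, Kalbfleisch and Hauck, 1991).

**Lemma 7.** *Let $S\ne S'$, $\pi=\sigma(S)$ and $\pi'=\sigma(S')$, and define*
$$\Psi(y,y')=\frac1{\pi'-\pi}\left(\frac{y-\pi}{\pi(1-\pi)}-\frac{y'-\pi'}{\pi'(1-\pi')}\right).$$

1. *For all $y\in[0,1]$, we have $\Psi(y,y)\ge1$.*
2. *Let $w$ be a real function on a subset of $[0,1]$ or $[0,1]^2$ containing $r^0$. Suppose that $|w(r)-g\cdot(r-r^0)|\le L|r-r^0|^2$ whenever $|r-r^0|\le\eta$, and put $\ell=g/(\pi'-\pi)$. Then, for all $u\in\mathbb R$ and all $r$,*
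$$\Psi\big(\sigma(S+u),\sigma(S'+u+w(r))\big)+\ell\cdot(r-r^0)\ge\tfrac14\langle u\rangle^2-K|r-r^0|^2.$$
*Here $K$ depends only on upper bounds for $|S|$, $|S'|$, $1/|S-S'|$, $|g|$, $L$ and $1/\eta$.*

*Proof.* The function $\Psi(y,y)$ is affine in $y$. It equals $1/((1-\pi)(1-\pi'))$ at $0$ and $1/(\pi\pi')$ at $1$. This proves Item 1.

For Item 2, direct calculation gives
$$\Psi\big(\sigma(S+u),\sigma(S'+u)\big)=\frac{(e^u-1)^2}{(1-\pi+\pi e^u)(1-\pi'+\pi'e^u)}\ge(1-e^{-|u|})^2\ge\tfrac13\langle u\rangle^2.\tag{4}$$
The left side of the claimed inequality is bounded below, so the case $|r-r^0|>\eta$ holds for large $K$. Otherwise, since $\sigma'$ and $\sigma''$ are bounded,
$$\sigma(S'+u+w(r))-\sigma(S'+u)=\pi'(1-\pi')\,g\cdot(r-r^0)+O\big(\langle u\rangle|r-r^0|+|r-r^0|^2\big).$$
The contribution of the first term to $\Psi$ cancels $\ell\cdot(r-r^0)$. The contribution of the remainder is at most $\langle u\rangle^2/12+K|r-r^0|^2$ in modulus. Now apply (4). ∎

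**Lemma 8.** *Let $J$ be a hard-core law and $Q$ a hidden cause. Let $Q^\circ$ be $Q$ conditioned on the support of $J$. Then $Q^\circ$ is a random hard-core law on $H$, and*
$$\mathrm{bias}(Q^\circ)\le2\,\mathrm{bias}(Q),\qquad \mathrm{het}_v(Q^\circ)\le\mathrm{het}_v(Q),\qquad \mathrm{het}(Q)\le2\,\mathrm{het}(Q^\circ)+2\,\mathrm{bias}(Q).$$

*Proof.* A configuration in the support of $J$ has at most one $1$ in each complete set. On that support, the factorisation of $Q$ therefore gives $Q(x)/Q(0)=\prod_i\mu_i^{x_i}$ for some $\mu_i>0$.

The distance $\|Q^\circ(\cdot\mid a)-Q(\cdot\mid a)\|$ equals the mass that $Q(\cdot\mid a)$ places outside the support of $J$. Its expectation is at most $\mathrm{bias}(Q)$, which gives the first and third bounds. For the second, given a pinning of $\tau\setminus v$, the conditional law of $x_v$ under $Q^\circ$ agrees with that under $Q$ if all neighbours of $v$ are $0$. Otherwise it agrees with that under $J$. ∎

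*Proof of Theorem 1.* Let $J$ be an Ising law, so that $Q$ is positive. Fix a neighbour $i$ of $v$ and a pinning $a$ of $\tau\setminus\{i,v\}$. Put
$$y=Q(x_i=1\mid x_v=0,a),\quad y'=Q(x_i=1\mid x_v=1,a),\quad r(x)=Q(x_v=1\mid x_i=x,a).$$
By symmetry of the odds ratio,
$$\operatorname{logit}y'-\operatorname{logit}y=\operatorname{logit}r(1)-\operatorname{logit}r(0).$$
Let $S$, $S'$ and $r^0$ be the values of $\operatorname{logit}y$, $\operatorname{logit}y'$ and $r$ at $J$. Then $S'-S=4\beta_{iv}\neq0$. Apply Lemma 7 with $u=\operatorname{logit}y-S$ and $w(r)=\operatorname{logit}r(1)-\operatorname{logit}r(0)-4\beta_{iv}$. The left side in Item 2 is a test, and $|y-\pi|\le\langle u\rangle$. By (2),
$$\mathbb E(y-\pi)^2\le K\big(\mathrm{bias}(Q)+\mathrm{het}_v(Q)\big).$$
Exchanging the two values of $x_v$ gives the same bound for $y'$. Summing over $a$ gives $\mathrm{het}_i(Q)\le K(\mathrm{bias}(Q)+\mathrm{het}_v(Q))$. Since $H$ is connected, this extends to all nodes $i$.

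A positive law is a smooth function of its single-node conditionals, because they determine the ratios $Q(x)/Q(x')$ for configurations differing at one node. Hence $\|Q-J\|$ is at most $K$ times the largest deviation of these conditionals from those of $J$. For small deviations this follows from smoothness, and otherwise from $\|Q-J\|\le1$. Thus $\mathrm{het}(Q)\le K\sum_i\mathrm{het}_i(Q)$, as required.

Now let $J$ be a hard-core law. By Lemma 8 we may assume that $Q$ is hard-core, with fugacities $\mu_i$. Let $r_i=\mu_i/(1+\mu_i)$, the probability of $x_i=1$ when all other nodes are pinned to $0$. For a neighbour $i$ of $v$, take $y=r_i$ and $y'=\mu_i/(1+\mu_i+\mu_v)$. The latter is the probability of $x_i=1$ when all nodes except $i$ and $v$ are pinned to $0$. Then
$$\operatorname{logit}y'-\operatorname{logit}y=\log(1-r_v)\ne0.$$
Lemma 7 gives $\mathbb E(r_i-r_i^0)^2\le K\big(\mathrm{bias}(Q)+\mathbb E(r_v-r_v^0)^2\big)$. Since $Q$ is a smooth function of $(r_i)_{i\in\tau}$, we conclude as before. ∎

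### A.2. Proof of Theorem 2

For a hard-core law on $1-2-3$ with fugacities $\mu=(\mu_1,\mu_2,\mu_3)$, write $A=1+\mu_1$, $B=1+\mu_3$ and
$$Z_0=1+\mu_2,\qquad Z_1=A+\mu_2,\qquad Z_3=B+\mu_2,\qquad Z=AB+\mu_2.$$
These are the partition functions with both ends pinned to $0$, with only node $3$ pinned to $0$, with only node $1$ pinned to $0$, and with no pinning.

**Lemma 9.** *Let $J$ be the hard-core law on this path with fugacities $\lambda$. Suppose that, at $\mu=\lambda$,*
$$\mu_2^2>AB\qquad\text{and}\qquad\frac1{Z_0}+\frac A{Z_1}+\frac B{Z_3}+\frac{2AB}{\mu_2^2-AB}<1.\tag{5}$$
*Then there are a test $f$ and a constant $c>0$ such that $f\ge c\min(1,|\log\mu-\log\lambda|^2)$ for all $\mu\in(0,\infty)^3$.*

The test is built around an alternating sum of the kind used by Block and Marschak (1960). Its non-negativity comes from the convexity argument for signomials with one negative term; see Chandrasekaran and Shah (2016).

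*Proof.* Put $D=Z_0Z_1Z_3Z$. For $i,j\in\{0,1\}$ define
$$\Phi=\frac1{Z_1}+\frac1{Z_3}-\frac1{Z_0}-\frac1Z=\frac{\mu_1\mu_3(\mu_2^2-AB)}{D},$$
$$F_{ij}=\frac{\mu_1^i\mu_3^j}Z,\qquad G_j=\frac{\mu_3^j}{Z_3}-\frac{\mu_3^j}Z=\frac{\mu_1\mu_3^jB}{Z_3Z}.$$
Each is a linear combination of probabilities under pinnings. All gradients below are taken with respect to $\log\mu$ and evaluated at $\lambda$, where $\Phi>0$.

At $\lambda$, let $\rho=AB/(\lambda_2^2-AB)$, and let $h>0$ be one minus the sum in (5). Define also
$$h'=\frac1{Z_0}+\frac A{Z_1}+2\rho,\quad \xi=\frac{\lambda_1}A\Big(\frac A{Z_1}+\rho\Big),\quad \eta=\frac{\lambda_3}B\Big(\frac B{Z_3}+\rho\Big),\quad \eta'=\frac{\lambda_3}B(1+\rho).$$
Differentiation gives
$$\nabla\log(F_{ij}/\Phi)=(\xi+i-1,\ h,\ \eta+j-1),\qquad \nabla\log(G_j/\Phi)=(\xi,\ -h',\ \eta'+j-1).\tag{6}$$

These six vectors span $\mathbb R^3$. We show that they have a vanishing linear combination with strictly positive coefficients. Set
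$$p_0=\frac{\xi(h+h')}{h'},\qquad q_0=\frac{h'\eta+h\eta'}{h+h'},\qquad p_1=1-p_0,\qquad q_1=1-q_0.$$
We have $0<p_0<1$, because $\xi<h'$ and $h+h'<1$. We have $0<q_0<1$, because $\rho<h'$ and $h<1-\eta$ imply $h(\eta'-1)<h\rho<h'(1-\eta)$. Give the vector of $F_{ij}$ the weight $h'p_iq_j$, and the vector of $G_j$ the weight $hq_j$. The weighted sum is
$$\big((h+h')\xi-h'p_0,\ \ h'h-hh',\ \ h'\eta+h\eta'-(h+h')q_0\big)=0.$$

Hence every vector of $\mathbb R^3$, and in particular $-\nabla(1/\Phi)$, is a positive combination of the vectors (6). We can therefore choose positive weights for which
$$F=1+\sum_{i,j}w_{ij}F_{ij}+\sum_jw_jG_j$$
satisfies $\nabla(F/\Phi)=0$. Let $\kappa=F(\lambda)/\Phi(\lambda)>0$ and $f=F-\kappa\Phi$. Then $f$ is a test, and its gradient vanishes at $\lambda$.

Write $f=f_+-f_-$, where
$$f_+=F+\kappa\mu_1\mu_3AB/D\ge1,\qquad f_-=\kappa\mu_1\mu_2^2\mu_3/D.$$
The polynomial $Df_+$ has non-negative coefficients and contains the monomials $1,\mu_1,\mu_2,\mu_3$. So $g=f_+/f_-$ is a positive combination of exponentials of linear forms in $\log\mu$, and these forms span $\mathbb R^3$. It follows that $g$ has a positive definite Hessian everywhere.

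At $\lambda$ we have $g=1$ and $\nabla g=0$. Convexity gives $g\ge1+c'\min(1,|\log\mu-\log\lambda|^2)$ for some $c'>0$. The lemma follows from $f=f_+(1-1/g)\ge1-1/g$. ∎

*Proof of Theorem 2.* By Lemma 8 we may assume that $Q$ is hard-core, with fugacities $\mu_i$. Pin all nodes outside the path to $0$.

In Case 1, at $\lambda$ we have $\lambda_2\ge3\max(A,B)>3$. Each of the four terms in (5) is at most $1/4$, and the first is strictly smaller. So (5) holds.

In Case 2, label the path $1-2-3-4$ and sum out node $4$. This leaves a hard-core law on $1-2-3$ with fugacities $(\mu_1,\mu_2,\mu_3/(1+\mu_4))$, and a test for this law is a test for $Q$. At $J$ we have $AB=1+2\lambda<\lambda^2$, and the sum in (5) equals
$$\frac1{1+\lambda}+\frac{1+\lambda}{1+2\lambda}+\frac{1+2\lambda}{1+3\lambda+\lambda^2}+\frac{2(1+2\lambda)}{\lambda^2-2\lambda-1}.$$
Each term decreases for $\lambda\ge16$. At $16$ the sum is $\frac1{17}+\frac{17}{33}+\frac{33}{305}+\frac{66}{223}<0.98$.

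In both cases, Lemma 9 and (2) give $\mathrm{het}_2(Q)\le\mathbb E\langle\log\mu_2-\log\lambda_2\rangle^2\le K\,\mathrm{bias}(Q)$. Theorem 1 completes the proof. ∎

### A.3. Proof of Theorem 3

We use the Kolmogorov–Rogozin inequality in the following form.

**Proposition 10 (Rogozin, 1961).** *There is an absolute constant $C$ with the following property. Suppose that each of $n$ independent real random variables lies in any given closed interval of length $b>0$ with probability at most $1-\zeta$. Then their sum lies in any such interval with probability at most $C/\sqrt{n\zeta}$.*

The main step concerns a star with centre $v$. For a leaf $j$, write $r_j(x)=Q(x_j=1\mid x_v=x)$ and $r_j=(r_j(0),r_j(1))$. A superscript $0$ denotes the value of a quantity at $Q=J$.

**Proposition 11.** *For every $0<\delta<1/3$ there is $m_1$ with the following property. Let $J$ be a positive law that factorises over a star with at least $m_1$ leaves. Suppose that $J(x_v=1)$ and all $r_j^0(x)$ lie in $[\delta,1-\delta]$, and that $|r_j^0(1)-r_j^0(0)|\ge\delta$ for every leaf. Then some leaf $j$ satisfies $\mathrm{het}_j(Q)\le K\,\mathrm{bias}(Q)$ for all hidden causes $Q$.*

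*Proof.* We construct a test and bound it from below at each fixed $Q\in\mathcal Q(J)$. The constants $K_1,K_2\ge1$, and those implicit in $O(\cdot)$, depend only on $\delta$. We choose parameters in the order
$$k,\quad\varepsilon,\quad\gamma,\quad\zeta,\quad\Gamma,\quad n,\quad\rho,\quad m.$$
Each depends only on $\delta$ and on its predecessors. The numbers $k,\Gamma,n,m$ are large, and the others are small.

**Step 1: messages.** Let $\theta=\operatorname{logit}Q(x_v=1)$. Define the *message* $t_j=(t_j(0),t_j(1))$ of leaf $j$ by
$$t_j(x)=\log\frac{Q(x_j=x\mid x_v=1)}{Q(x_j=x\mid x_v=0)}.$$
The leaves are independent given $x_v$. So, for a pinning $a_C$ of leaves,
$$\operatorname{logit}Q(x_v=1\mid a_C)=\theta+\sum_{j\in C}t_j(a_j).$$
We have $|t_j(x)|\ge|r_j(1)-r_j(0)|$. The map $r_j\mapsto t_j$ is a diffeomorphism from $\{r\in(0,1)^2:r(0)\neq r(1)\}$ onto $\{t:t(0)t(1)<0\}$, with inverse
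$$\varphi(t)=\frac{1-e^{t(0)}}{e^{t(1)}-e^{t(0)}}\,\big(1,e^{t(1)}\big).$$
With $\Lambda=\log(1/\delta)$, the hypotheses give $|\theta^0|\le\Lambda$ and $\delta\le|t_j^0(x)|\le\Lambda$.

If $m_1$ is large enough, the pigeonhole principle gives a set $M$ of $m$ leaves whose vectors $r_j^0$ are within $\rho$ of one another. For $\rho<\delta$, their messages $t_j^0$ lie in one quadrant. Write $\operatorname{Av}$ for a uniform average, and put
$$e_j=r_j-r_j^0,\qquad d_j=t_j-t_j^0,\qquad\bar e=\operatorname{Av}_{j\in M}e_j,\qquad\Delta=\operatorname{Av}_{j\in M}|e_j|^2\le2.$$
For each fixed $j$ we have
$$\Delta-|\bar e|^2\le\operatorname{Av}_{i\in M}|e_i-e_j|^2.\tag{7}$$

**Step 2: the test.** Let $t^*$ be one of the messages $t_j^0$ with $j\in M$. Choose $z_1,\dots,z_N\in\{0,1\}$, containing each value at least $n$ times, such that
$$\Big|\theta^0+\sum_lt^*(z_l)\Big|\le\Lambda.$$
To do so, start with $n$ copies of each value, and append values that move the sum towards zero. This gives $N=O(n)$.

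Let $\omega=(i,j_1,\dots,j_N)$ range over the tuples of distinct elements of $M$. Pin each $j_l$ to $z_l$. Let $y_\omega$ and $y'_\omega$ be the probabilities of $x_v=1$ when, in addition, $i$ is pinned to $0$ and to $1$. Thus
$$y_\omega=\sigma(T_\omega+t_i(0)),\qquad y'_\omega=\sigma(T_\omega+t_i(1)),\qquad T_\omega=\theta+\sum_lt_{j_l}(z_l).$$
Let $S_\omega$ and $S'_\omega$ be their logits at $J$. For small $\rho$ these have modulus at most $2\Lambda+1$, and they differ by at least $\delta$. Put
$$u_\omega=\operatorname{logit}y_\omega-S_\omega=\theta-\theta^0+d_i(0)+\sum_ld_{j_l}(z_l).$$

Since $\operatorname{logit}y'_\omega-\operatorname{logit}y_\omega=\operatorname{logit}r_i(1)-\operatorname{logit}r_i(0)$, Lemma 7 applies with constants depending only on $\delta$. It gives tests $\Psi_\omega$, affine in $(y_\omega,y'_\omega)$, and vectors $\ell_\omega$ with $|\ell_\omega|\le K_1$, such that
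$$\Psi_\omega+\ell_\omega\cdot e_i\ge\tfrac14\langle u_\omega\rangle^2-K_1|e_i|^2,\tag{8}$$
$$\Psi_\omega\ge1-K_1|y_\omega-y'_\omega|.\tag{9}$$
The vector $\ell_\omega$ is a uniformly continuous function of $(S_\omega,r_i^0)$ on the relevant compact set. For small $\rho$, all the $\ell_\omega$ are therefore within $1/16$ of one another.

Define
$$f=\operatorname{Av}_\omega(\Psi_\omega+\ell_\omega\cdot e_i)+\frac\Gamma{m^2}\sum_{i,j\in M,\ i\neq j}e_i\cdot e_j.$$
This is a test, because $r_i(x)r_j(x)=Q(x_i=x_j=1\mid x_v=x)$ for $i\ne j$. Its last term equals $\Gamma|\bar e|^2-\Gamma\Delta/m$. Take $m\ge16\Gamma$. Then (8) gives
$$f\ge\tfrac14\operatorname{Av}_\omega\langle u_\omega\rangle^2+\Gamma|\bar e|^2-(K_1+1)\Delta.\tag{10}$$
In Steps 3 and 4 we prove that every $Q\in\mathcal Q(J)$ satisfies
$$f\ge\Delta/8.\tag{11}$$
The proposition then follows from (2), since $\mathrm{het}_j(Q)\le m\,\mathbb E\Delta$ for $j\in M$.

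**Step 3: the case $\Delta\le\varepsilon$.** Let $D_x$ be the average of $\langle d_i(x)-d_j(x)\rangle^2$ over distinct $i,j\in M$, and let $D=D_0+D_1$. We first show that
$$D\le K_2\Delta\qquad\text{and}\qquad\Delta\le K_2(D+|\bar e|^2).\tag{12}$$
The map $r\mapsto t$ is Lipschitz on $[\delta/2,1-\delta/2]^2$. Hence $\langle d_j(x)\rangle=O(|e_j|)$, which gives the first bound.

For the second, at least half of the leaves $j\in M$ satisfy $|e_j|^2\le2\Delta$. For small $\varepsilon$, such a leaf has $|d_j|=O(\sqrt\Delta)$ and $|d_j|\le\delta/4$. If $i\in M$ satisfies $|d_i-d_j|\le\delta/4$, write
$$e_i-e_j=\big[\varphi(t_i^0+d_i)-\varphi(t_i^0+d_j)\big]+\big[\varphi(t_i^0+d_j)-\varphi(t_i^0)-\varphi(t_j^0+d_j)+\varphi(t_j^0)\big].$$
All arguments lie in the square $\delta/2\le|t(x)|\le\Lambda+1$ of one quadrant, where $\varphi$ has bounded first and second derivatives. The brackets are therefore $O(|d_i-d_j|)$ and $O(\rho|d_j|)$. So
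$$|e_i-e_j|^2=O\Big(\sum_x\langle d_i(x)-d_j(x)\rangle^2+\rho^2\Delta\Big).$$
This also holds when $|d_i-d_j|>\delta/4$, since the left side is at most $8$. Average over all $i$ and over these $j$, and use (7). We obtain $\Delta-|\bar e|^2=O(D+\rho^2\Delta)$, which proves (12) for small $\rho$.

Next we show that variation among the leaves accumulates at the centre. Choose $x$ with $D_x\ge D/2$, and choose $k\le n$ positions $l$ with $z_l=x$. Draw $\omega$ uniformly. Form $\tilde\omega$ by replacing the leaves in these positions with distinct, uniformly chosen leaves of $M$ that do not occur in $\omega$. Then $\tilde\omega$ is also uniform, and
$$u_\omega-u_{\tilde\omega}=\xi_1+\dots+\xi_k,$$
where each $\xi_l$ is the difference of $d(x)$ between a leaf and its replacement.

The law of $(\xi_l)$ is invariant under sign changes. A sum with independent random signs has fourth moment at most three times its squared variance. By the Paley–Zygmund inequality, its square is at least half its variance with probability at least $1/12$. Hence
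$$4\operatorname{Av}\langle u_\omega\rangle^2\ge\operatorname{Av}\Big\langle\sum_l\xi_l\Big\rangle^2\ge\tfrac1{24}\operatorname{Av}\min\Big(1,\sum_l\xi_l^2\Big).$$
With $Y_l=\langle\xi_l\rangle^2$, the minimum is at least
$$1-\prod_l(1-Y_l)\ge\sum_lY_l-\sum_{l<l'}Y_lY_{l'}.$$
Here $\operatorname{Av}Y_l=D_x$. For $l\neq l'$ and $m\ge8$,
$$\operatorname{Av}Y_lY_{l'}\le\frac{m(m-1)}{(m-2)(m-3)}D_x^2\le2D_x^2.$$
Take $\varepsilon\le1/(2kK_2)$, so that $kD_x\le1/2$ by (12). Then
$$\operatorname{Av}\langle u_\omega\rangle^2\ge\frac{kD_x-k^2D_x^2}{96}\ge\frac{kD}{384}.$$
Choose $k/1536$ and $\Gamma$ to be at least $K_2(K_1+2)$. Now (10) and (12) give $f\ge\Delta$.

**Step 4: the case $\Delta>\varepsilon$.** It suffices to show $f\ge1/4$. If $|\bar e|\ge\gamma$, this follows from (10) for large $\Gamma$. Assume from now on that $|\bar e|<\gamma$.

Let $\alpha=1/(16K_1)$. Fix $R_0\ge1$, depending only on $\delta$, with $e^{-R_0}\le\alpha$ and $e^{-R_0/2}\le\delta/4$. Let $R$ be the least number at least $R_0$ such that at most $\alpha m$ leaves of $M$ have $\max_x|t_j(x)|>R$.

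*Claim.* For some $x$, every closed interval of length $\zeta R$ contains $t_j(x)$ for at most $(1-\zeta)m$ leaves of $M$.

Suppose not. Then a set $M'\subseteq M$ of at least $(1-2\zeta)m$ leaves has its messages in a square of side $\zeta R$. We take $\gamma<\delta/4$, $2\zeta<\min(\alpha,\delta/4)$ and $\zeta R_0\le\delta/8$.

First suppose that $R>R_0$. By minimality, more than $\alpha m$ leaves have $\max_x|t_j(x)|\ge R$, and one of them lies in $M'$. So for some $x$, either $t_j(x)\ge R/2$ throughout $M'$, or $t_j(x)\le-R/2$ throughout $M'$. In either case there is a value $x'$ such that
$$Q(x_j=x\mid x_v=x')\le e^{-R/2}\le\delta/4\qquad\text{for all }j\in M'.$$
The average of this probability over $M$ is then at most $\delta/2$. Under $J$ it is at least $\delta$. This contradicts $|\bar e|<\gamma$.

Now suppose that $R=R_0$. The average of $r_j(1)-r_j(0)$ over $M$ has modulus at least $\delta-2\gamma\ge\delta/2$. So some $j\in M'$ has $|r_j(1)-r_j(0)|\ge\delta/4$. The coordinates of its message have opposite signs and moduli at least $\delta/4$. Also, some leaf of $M'$ has $\max_x|t_j(x)|\le R_0$. The square therefore lies in
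$$\{t:\ t(0)t(1)<0,\ \ \delta/8\le|t(x)|\le2R_0\text{ for }x=0,1\},$$
where $\varphi$ has bounded derivative. Thus $|e_i-e_j|=O(\zeta+\rho)$ for $i,j\in M'$. Applying (7) with $j\in M'$ gives
$$\Delta\le\gamma^2+O\big((\zeta+\rho)^2\big)+16\zeta.$$
For small $\gamma,\zeta,\rho$ this contradicts $\Delta>\varepsilon$, and the claim is proved.

Draw the entries of $\omega$ independently from $M$, instead of without replacement. This changes the law of $\omega$ by at most $(N+1)^2/m\le\alpha$ in total variation. Now $T_\omega$ is a constant plus a sum of independent terms, at least $n$ of which satisfy the claim. By Proposition 10, for large $n$,
$$\Pr(|T_\omega|\le2R)\le\Big(\frac4\zeta+1\Big)\frac C{\sqrt{n\zeta}}\le\alpha.$$
Also $\max_x|t_i(x)|\le R$ except with probability $\alpha$. When this holds and $|T_\omega|>2R$, we have $|y_\omega-y'_\omega|\le e^{-R}\le\alpha$. Altogether,
$$\operatorname{Av}_\omega|y_\omega-y'_\omega|\le4\alpha=\frac1{4K_1}.$$
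Finally, take $\gamma\le1/(4K_1)$. By (9), the closeness of the $\ell_\omega$, and $m\ge16\Gamma$,
$$f\ge\frac34-K_1\gamma-\frac{\sqrt2}{16}-\frac18\ge\frac14.$$
This proves (11). ∎

*Proof of Theorem 3.* Let $v$ be the given node. Its neighbours are pairwise non-adjacent, and no node other than $v$ is adjacent to two of them. For each neighbour $j$, choose the values of its other neighbours one at a time, always moving the partial sum $\sum\beta_{jk}s_k$ towards zero. The total then has modulus at most $\beta_+$. Extend these choices to a pinning $a$ of all nodes outside $v\cup\mathrm{ne}(v)$. The law $J(\cdot\mid a)$ is an Ising law on a star, with leaf fields $|h'_j|\le2\beta_+$.

Its leaf probabilities are $\sigma(2h_j'\pm2\beta_{vj})$. Choose $\delta$, depending only on $\beta_\pm$, so that these satisfy the conditions of Proposition 11 and $\delta\le\sigma(-2\beta_+)$. Let $m_1$ be the corresponding threshold, and set aside $m_1$ of the leaves. Summing out one of them changes the field at $v$ by
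$$\tfrac12\log\frac{\cosh(h'_j+\beta_{vj})}{\cosh(h'_j-\beta_{vj})},$$
which has modulus at most $\beta_+$.

Take $m_0$ with $(m_0-m_1)\beta_-\ge(m_1+1)\beta_+$. Pin the remaining leaves one at a time, each time moving the total field at $v$ towards zero. This gives a pinning $a'$ with $|\operatorname{logit}J(x_v=1\mid a,a')|\le2\beta_+$. So Proposition 11 applies to $J(\cdot\mid a,a')$.

Conditioning a hidden cause on a pinning gives a hidden cause on the induced subgraph, with no larger bias. Hence some leaf $j$ satisfies $\mathrm{het}_j(Q(\cdot\mid a,a'))\le K\,\mathrm{bias}(Q)$. The update rule at $j$ does not involve the other leaves, so the same bound holds for $\mathrm{het}_j(Q(\cdot\mid a))$.

Theorem 1 on the star, followed by (3), gives $\mathrm{het}_v(Q(\cdot\mid a))\le K\,\mathrm{bias}(Q)$. The star contains every neighbour of $v$, so the left side equals $\mathrm{het}_v(Q)$. A second application of Theorem 1, now on the whole graph, completes the proof. ∎

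### A.4. Proofs of Proposition 4 and Corollary 5

*Proof of Proposition 4.* For Item 1, let $Q$ be Dirichlet on the support of $J$, with parameters $\alpha J(x)$. Every law factorises over a complete graph. Each $Q(\cdot\mid a)$ is Dirichlet with mean $J(\cdot\mid a)$, so $Q$ is unbiased. Moreover,
$$\mathbb E\max_xQ(x)\ge\mathbb E\sum_xQ(x)^2\ge\frac1{1+\alpha},$$
and we take $\alpha$ small.

For Item 2, let $c(Q)$ be the vector of all probabilities $Q(x\mid a)$. Let $\mathcal K$ be the convex hull of these vectors over the positive laws that factorise over $H$, and let $J_0$ be uniform. Flipping the values at any set of nodes permutes the coordinates of $c(Q)$ and preserves $\mathcal K$. The average of any point of $\mathcal K$ over all $2^{|\tau|}$ flips is $c(J_0)$. Applying this to a relative interior point shows that $c(J_0)$ lies in the relative interior of $\mathcal K$.

Fix $0<\alpha<1$. If $J$ factorises over $H$ and is close enough to $J_0$, then
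$$w=c(J_0)+\big(c(J)-c(J_0)\big)/\alpha\in\mathcal K,\qquad c(J)=(1-\alpha)c(J_0)+\alpha w.$$
Represent $w$ by a finite mixture. Represent $c(J_0)$ by the flips of a positive product law that has an atom of mass $1-\alpha$. The combined mixture is unbiased and has $\mathbb E\max_xQ(x)\ge(1-\alpha)^2$.

For Item 3, scaling $\Sigma$ preserves the zeros of its inverse. Let $A=\tau\setminus C$ and $B=\Sigma_{AC}\Sigma_{CC}^{-1}$, and let $\Sigma_{A|C}$ be the conditional covariance under $J$. Given $U$, the law $Q(\cdot\mid a_C)$ has covariance $\alpha\Sigma_{A|C}$ and mean
$$\mu_A+B(a_C-\mu_C)+(U_A-BU_C).$$
The last term has law $N(0,(1-\alpha)\Sigma_{A|C})$, so averaging over $U$ gives $J(\cdot\mid a_C)$. ∎

*Proof of Corollary 5.* A connected non-complete graph has an induced three-node path, so Theorem 2 gives a rigid hard-core law $J$. On a complete graph, Proposition 4 rules out rigidity, since a hard-core law is not a point mass.

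For the last statement, replace the hard constraint in $J$ by the factor $\exp(-\kappa\sum_{i-j}x_ix_j)$. This gives an Ising law $J_\kappa$. Let $b_\kappa$ be the maximum of $\|J_\kappa(\cdot\mid a)-J(\cdot\mid a)\|$ over the pinnings for $J$, so that $b_\kappa\to0$ as $\kappa\to\infty$. An unbiased hidden cause $Q$ for $J_\kappa$ is a hidden cause for $J$ with bias $b_\kappa$. Hence $\mathbb E\|Q-J_\kappa\|^2\le2Kb_\kappa+2b_\kappa^2$, which tends to zero. ∎

### A.5. Proof of Theorem 6

Let a hidden-cause model have observational law $\tilde P$ and discrepancy $\varepsilon\le1$. Under $\mathrm{do}(x_{\mathrm{pa}(\tau)},a)$, the two models give $X_\tau$ the laws
$$J^\tau(\cdot\mid a;x_{\mathrm{pa}(\tau)})\qquad\text{and}\qquad\mathbb E\,Q_U^\tau(\cdot\mid a;x_{\mathrm{pa}(\tau)}).$$
For each $x_{\mathrm{pa}(\tau)}$, the hidden cause $Q_U^\tau(\cdot\mid x_{\mathrm{pa}(\tau)})$ therefore has bias at most $\varepsilon$. By rigidity, its heterogeneity is at most $K\varepsilon$.

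The set $W$ is a union of chain components, and it contains their parents and those of $\tau$. So, given $U$ and $X_W$, the law of $X_\tau$ in the hidden-cause model is $Q_U^\tau(\cdot\mid X_{\mathrm{pa}(\tau)})$. It follows that
$$\|\tilde P_{W\cup\tau}-\tilde P_W\otimes J^\tau\|\le\sum_{x_{\mathrm{pa}(\tau)}}\mathbb E\,\big\|Q_U^\tau(\cdot\mid x_{\mathrm{pa}(\tau)})-J^\tau(\cdot\mid x_{\mathrm{pa}(\tau)})\big\|\le K\sqrt\varepsilon.$$
Since $\|P-\tilde P\|\le\varepsilon$, we obtain $\mathrm{conf}(\tau)\le2\varepsilon+K\sqrt\varepsilon\le(K+2)\sqrt\varepsilon$. This is the lower bound.

For optimality, let $\tau$ have no parents, fix $v\in\tau$, and add one further node $w$. Let $U$ be uniform on $\{-1,1\}$ and let $X_w=(1+U)/2$. For each pinning $a$, define
$$L_a(x)=J(x\mid a)\big(x_v-J(x_v=1\mid a)\big).$$
For $0<\eta<1$, both $J(\cdot\mid a)\pm\eta L_a$ are probability distributions.

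Take $\epsilon_w=U$ and $\epsilon_\tau=(U,U')$, where $U'$ is uniform on $[0,1]$ and independent of $U$. Under each pinning $a$, including the empty one, use $U'$ to draw $X_\tau$ from $J(\cdot\mid a)+\eta UL_a$. Rule (1) holds, so this is a structural equilibrium model. It has
$$\mathrm{conf}(\tau)=\eta\,J(x_v=0)J(x_v=1)>0.$$
Compare it with the hidden-cause model that has the same $U$ and $X_w$, and $Q_U(x)\propto J(x)e^{\eta Ux_v}$. Since
$$Q_U(\cdot\mid a)=J(\cdot\mid a)+\eta UL_a+O(\eta^2),$$
the discrepancy is $O(\eta^2)$. ∎
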